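# A Sharp Limit for Convex Neighborhood Selection in Locally Constant Gaussian Models with Independent Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ganguly and Polonik (2014) proposed the neighborhood-fused lasso for locally constant Gaussian graphical models and argued that it needs fewer samples than the node-wise lasso. We determine how large the saving can be, for their penalty and for every other nonrandom convex penalty added to least squares. We treat one node, with unit noise variance and independent standard Gaussian regressors on a lattice of $p$ sites. Its coefficient vector has at most $s$ nonzero entries, each of size at least $\beta$, at most $k$ jumps, and long runs of constant sign. Our growth conditions include $\log p=O(\log k)$, $k\ll\min(s,\beta^{-2})$ and $\beta^4s\log k\to0$. Under them, the threshold for exact selection by convex penalties is $n=(8\beta^{-2}+2s)\log k$, and the neighborhood-fused lasso attains it. The threshold for arbitrary estimators is $8\beta^{-2}\log k$, which can be polynomially smaller. Every convex penalty that selects consistently also has squared error at least $(2-o(1))s\log k/n$ on a single cube, although error $O(k\log p/n)$ is compatible with exact selection.

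## 1. Introduction

A Gaussian graphical model is locally constant, in the sense of Honorio et al. [8], when nodes that are close in space depend on the other nodes in nearly the same way. Ganguly and Polonik [7] built this knowledge into the node-wise regressions of Meinshausen and Bühlmann [11] by adding a fusion penalty. They argued, through error bounds and simulations, that the resulting *neighborhood-fused lasso* (NFL) finds the true neighborhood with fewer observations than the lasso.

Their theory still requires more observations than neighbors, and their oracle inequality still grows with the number of neighbors. Yet a locally constant neighborhood is determined by its boundary. One may therefore hope that a sharper analysis, or a better convex penalty, would replace the size $s$ of the neighborhood by the size $k$ of its boundary.

We show that this is possible only inside a logarithm. We work with independent regressors on a lattice, under the growth conditions of Section 5.1. With $\beta$ a lower bound on the nonzero coefficients, put
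$$n_0=\frac{8\log k}{\beta^2},\qquad n_*=n_0+2s\log k .$$
To first order, exact selection is possible from $n_0$ observations and no fewer. The NFL achieves it from $n_*$ observations. Our main result is that no nonrandom convex penalty achieves it from fewer than $n_*$. The penalty need not be separable, symmetric or homogeneous. On the chain, $n_*$ can be nearly as large as $n_0^2$.

The mechanism is as follows. About $k$ nodes on the boundary could be added to the neighborhood. To keep all of them out at noise level $\tau$, the penalty must charge about $\Lambda=\tau\sqrt{2\log k}$ per unit of coefficient. A locally constant neighborhood can be filled in one boundary node at a time, so these charges accumulate over its whole volume. Convexity turns them into shrinkage of the interior coefficients. The shrinkage leaves signal in the residual, so that $n\tau^2\ge1+s\Lambda^2$. Together with the requirement $\Lambda\le\beta/2$, this gives $n\ge n_*$.

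Section 2 reviews earlier work. Sections 3 and 4 define the estimators and the class of models. Section 5 states the results, and Section 6 discusses their scope. All proofs are in the appendix.

## 2. A Review of Related Work

The closest result is that of Wainwright [21]. For standard Gaussian designs and sufficiently strong signals, he showed that the lasso recovers the signed support at the sharp threshold $2s\log(p-s)$. The feedback from shrinkage to noise appears in his analysis, and our upper bound uses his device of solving the problem on the true support first. Obozinski et al. [14] obtained a sharp threshold for a block norm. Each of these results concerns one penalty.

The fused lasso is due to Tibshirani et al. [20]. Its recovery of patterns under the identity design was studied by Rinaldo [16], Qian and Jia [15], and Rojas and Wahlberg [18]. For regression, Wang et al. [22] proved estimation bounds and located change points by post-processing. Chatterjee and Ghoshal [4] describe total variation denoising on graphs through a signed boundary count, a version of which appears in Section 4.

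Fan and Li [6] pointed out the tension between sparsity and unbiasedness for separable penalties. Bellec [1] bounded the prediction error of a seminorm penalty from below, in terms of quantities attached to that penalty. Celentano and Montanari [3] and Tan et al. [19] bounded the estimation error of general convex penalties when $n$ is proportional to $p$. These works do not give a threshold for exact selection over a spatially structured class.

Several of our tools are borrowed. The leave-one-out step follows an idea used by Javanmard and Montanari [10]. The estimator attaining $n_0$ adapts the two-step scheme of Ndaoud and Tsybakov [12]. Lemma 7.1 is a classical calculation in sparse detection [9]. Comparing a convex function along a closed path is the idea behind cyclic monotonicity [17]. No result of [7] is used in the proofs.

## 3. Neighborhood Selection using Convex Penalties

Fix $d\ge1$. The nodes are a distinguished node $a$ and the sites of $\Gamma=\{1,\dots,m\}^d$, with $p=m^d$. The local graph on $\Gamma$ is the nearest-neighbor lattice, which is a chain when $d=1$. Its difference matrix $D$ has one row $e_b-e_c$ for each edge $\{b,c\}$. We study the model
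$$X_a=\sum_{b\in\Gamma}\theta_bX_b+W,$$
where the $X_b$ and $W$ are independent standard normal variables.

The precision matrix has entries $\omega_{aa}=1$, $\omega_{ab}=-\theta_b$ and $\omega_{bc}=\mathbf 1\{b=c\}+\theta_b\theta_c$. Thus the neighborhood of $a$ is $\operatorname{supp}\theta$. If $\theta_b=\theta_c$, rows $b$ and $c$ agree outside columns $b$ and $c$, which is local constancy as defined in [7, 8].

We write $n$ independent observations as $y=X\theta+w$, and from now on $X_b$ denotes a column of $X$. The excess prediction risk of a vector $v$ is $\|v-\theta\|^2$.

**Definition 3.1.** A *convex penalty* is a nonrandom, lower semicontinuous convex function $R:\mathbb R^\Gamma\to[0,\infty]$ with $R(0)=0$. An estimator $\hat\theta$ is *convex-penalized* if it is a measurable choice of minimizer of
$$\frac1{2n}\|y-Xv\|^2+R(v)\tag{3.1}$$
for some convex penalty $R$.

The penalty may depend on $n$, on the lattice and on all parameters of the class defined below. Convex constraints containing the origin are included. The NFL corresponds to
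$$R(v)=\lambda\|v\|_1+\mu\|Dv\|_1.\tag{3.2}$$

## 4. A Discussion of Local Constancy

We ask that the coefficients change on few edges and that regions of constant sign are not thin. A *jump* of $\theta$ is a lattice edge on which $D\theta$ is nonzero.

**Definition 4.1.** The class $\Theta=\Theta(s,k,L,\beta)$ consists of the nonzero vectors $\theta$ such that:

1. $\theta$ has at most $s$ nonzero entries, each of absolute value at least $\beta$;
2. $\theta$ has at most $k$ jumps;
3. on every axis-parallel line, each maximal run on which $\operatorname{sgn}\theta\in\{-1,0,1\}$ is constant has at least $L$ nodes.

A set $T$ is *admissible* if $\beta\mathbf 1_T\in\Theta$.

Let $\Gamma_j=\{b:\operatorname{sgn}\theta_b=j\}$. A *patch* is a nonempty connected subset $U$ of some $\Gamma_j$. Its signed boundary count is
$$\kappa(U)=\#\{\text{edges from }U\text{ to }\Gamma_j\setminus U\}-\#\{\text{edges from }U\text{ to }\Gamma\setminus\Gamma_j\}.$$
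The next lemma says that little boundary can be saved by removing a patch from its region.

**Lemma 4.2.** Let $\theta\in\Theta$ and $s<p$. Every patch satisfies $\kappa(U)\ge-2d|U|/L$. If $U$ contains no endpoint of a jump, then $\kappa(U)\ge1$.

## 5. Theoretical Properties

### 5.1. Assumptions

The quantities $n,s,k,L,\beta$ depend on $p$, and limits are taken as $p\to\infty$.

- **[B1] Dimensionality.** $s=o(p)$ and $\log p=O(\log k)$.
- **[B2] Local constancy.** $L\to\infty$, $kL=o(s)$ and $s^{(d-1)/d}=o(k)$.
- **[B3] Signal strength.** $kL\beta^2\to0$ and $\beta^4s\log k\to0$.

The last part of [B2] allows more boundary than a cube of volume $s$ has. In [7], standardized conditional variances are bounded away from zero. For a node with $s$ neighbors this forces $s\beta^2=O(1)$, and [B3] then follows from [B2]. Assumption [B3] also allows $s\beta^2$ to grow polynomially.

We measure selection by the worst-case success probability
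$$\pi(\hat\theta)=\inf_{\theta\in\Theta}P_\theta(\operatorname{supp}\hat\theta=\operatorname{supp}\theta).$$
"With high probability" means with probability tending to one, uniformly over $\Theta$. Throughout, $\varepsilon\in(0,1/2)$ is fixed.

### 5.2. Model selection by the NFL

**Theorem 5.1.** Assume [B1]–[B3] and $n\ge(1+\varepsilon)n_*$. Let
$$\lambda^2=\frac{2(1+\varepsilon)\log k}{n-2(1+\varepsilon)s\log k},\qquad \mu=\lambda\,\frac{\log p}{\log k}.$$
With high probability the NFL has a unique solution $\hat\theta$, and
$$\operatorname{sgn}\hat\theta=\operatorname{sgn}\theta,\qquad\|\hat\theta-\theta\|^2\le(1+o(1))s\lambda^2.$$

Fusion suppresses errors away from the boundary, so $\lambda$ only has to control about $k$ nodes.

### 5.3. The limit for arbitrary estimators

Both lower bounds use one construction. We cut holes in a cube and refill them, in such a way that many choices are available at almost every step.

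**Lemma 5.2.** Assume [B1]–[B3], and let $s'\le s$ satisfy $kL=o(s')$. There are an admissible cube $Q$ with $(1-o(1))s'\le|Q|\le s'$ and disjoint sets $A\subset Q$, of equal size, that cover all but $o(s')$ of its nodes. Each $A$ satisfies $\beta^2|A|\to0$ and contains disjoint *layers* $J_1,J_2,\dots$ such that:

(a) $(Q\setminus A)\cup J_1\cup\dots\cup J_{i-1}\cup U$ is admissible for every $i$ and every $U\subset J_i$;

(b) every layer has at most $k$ nodes, and all but $o(|A|)$ nodes of $A$ lie in layers with at least $k/\log k$ nodes.

**Theorem 5.3.** Assume [B1]–[B3].

(a) If $n\le(1-\varepsilon)n_0$, then $\pi(\hat\theta)\to0$ for every estimator.

(b) If $n\ge(1+\varepsilon)n_0$, there is an estimator for which, with high probability, $\operatorname{sgn}\hat\theta=\operatorname{sgn}\theta$ and $\|\hat\theta-\theta\|^2=O(k\log p/n)$.

### 5.4. The limit for convex penalties

**Theorem 5.4.** Assume [B1]–[B3], and let $\hat\theta$ be convex-penalized.

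(a) If $n\le(1-\varepsilon)n_*$, then $\pi(\hat\theta)\to0$.

(b) If $n\ge(1+\varepsilon)n_*$ and $\pi(\hat\theta)\to1$, there is an admissible cube $Q$ such that at $\theta=\beta\mathbf 1_Q$, with probability tending to one,
$$\|\hat\theta-\theta\|^2\ge(1-o(1))\,\frac{2s\log k}{n-2s\log k}.$$

Since $\varepsilon$ is arbitrary in Theorem 5.1, the NFL matches both bounds, including their constants.

Part (a) quantifies the saving that [7] argued for. When $s\beta^2\to\infty$, the lasso threshold is $(2+o(1))s\log p$ by [21], while $n_*\sim2s\log k$. The best convex penalty then saves the factor $\log p/\log k$ and no more. For example, on the chain with $s\sim p^{0.8}$, $k\sim p^{0.1}$, $L\sim\log p$ and $\beta^2=p^{-0.41}$, the thresholds are as follows.

| Method | Threshold |
|---|---|
| Lasso | $1.6\,p^{0.8}\log p$ |
| NFL, and the best convex penalty | $0.2\,p^{0.8}\log p$ |
| Best estimator | $0.8\,p^{0.41}\log p$ |

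Part (b) concerns the factor $s$ in the oracle inequality [7, Theorem 6.16]. For a convex penalty that selects consistently over $\Theta$, this factor cannot be replaced by the number of jumps. On the chain the obstruction is a single interval, which has only two jumps.

## 6. Discussion and Future Works

In the model studied here, the penalty of Ganguly and Polonik is first-order optimal among convex penalties. Any further gain requires a different kind of procedure, and that gain can be polynomial.

Several questions remain. First, the lower bound is for nonrandom penalties, so it does not cover tuning or adaptive weights computed from the same data. Second, we have treated independent regressors, and the constants for correlated ones are unknown. Third, we do not know whether Theorem 5.4 extends to signals stronger than [B3] allows. Finally, our results concern one neighborhood. Combining neighborhoods by intersection may remove boundary errors that no single convex regression can avoid.

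# Appendix

## 7. Proofs of Theoretical Results

Write $t=\sqrt{2\log k}$, so that $n_0=4t^2/\beta^2$ and $n_*=n_0+st^2$. Assumptions [B2] and [B3] give $\beta\log k\to0$. We write $\xi(U)=\sum_{b\in U}\xi_b$, and $P_T,E_T$ for probability and expectation under $\theta=\beta\mathbf 1_T$. As usual, $\operatorname{prox}_R(x)$ minimizes $\frac12\|x-v\|^2+R(v)$.

### 7.1. Geometry

**Proof of Lemma 4.2.** Compute $\kappa(U)$ line by line. A maximal run of $U$ on an axis-parallel line contributes at least $-2$. Its contribution is negative only if neither end is adjacent, on that line, to $\Gamma_j\setminus U$. It is then a whole run of $\Gamma_j$ and has at least $L$ nodes. Summing over the $d$ directions proves the first claim. For the second, all edges leaving $U$ count positively, and there is at least one because $U\neq\Gamma$. ∎

**Proof of Lemma 5.2.** Let $Q$ be a central cube of side $q=\lfloor (s')^{1/d}\rfloor$. Choose an integer $\ell$ with $L=o(\ell)$ and $k\ell=o(\min(s',\beta^{-2}))$. Since $q^{d-1}=o(k)$, we have $\ell=o(q)$. Also $q=o(m)$.

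Pack $Q$ with a grid of small cubes of side $\ell$, separated from each other and from $\Gamma\setminus Q$ by at least $L$ nodes. Divide them into groups of $\lfloor k/(4d\ell^{d-1})\rfloor$ cubes, a number that tends to infinity, and discard an incomplete group. The sets $A$ are the unions of the groups. Each has size of order $k\ell$, so $\beta^2|A|\to0$ and together they cover all but $o(s')$ nodes of $Q$.

Identify each small cube of $A$ with $\{1,\dots,\ell\}^d$. Let $J_i$ consist of the points, in all these cubes, with $\min_jx_j>L$ and $\sum_jx_j=d\ell+1-i$.

For a set as in (a), the missing part of each small cube is closed under decreasing a coordinate and contains every point with $\min_jx_j\le L$. Every axis-parallel line through that cube therefore meets the missing part in an initial segment of at least $L$ nodes. With the separation of the cubes, this gives condition 3 of Definition 4.1. Each hole creates $2d\ell^{d-1}$ jumps, so the total is at most $k/2+2dq^{d-1}\le k$. This proves (a).

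A layer has at most $\ell^{d-1}$ points in each small cube, hence at most $k$ in all. The points in no layer form at most a fraction $dL/\ell$ of $A$. There are at most $d\ell$ layers, so those smaller than $k/\log k$ hold at most $d\ell k/\log k=o(|A|)$ points. This proves (b). ∎

### 7.2. Accessory lemmas

**Lemma 7.1.** Let $g_1,\dots,g_K$ be independent standard normal variables, and let $Z(u)=\sum_b e^{ug_b-u^2/2}$. As $K\to\infty$:

(a) $P(Z(u)\ge K/2)\to1$ uniformly in $|u|\le(1-\varepsilon)\sqrt{2\log K}$;

(b) $P(Z(u)\ge K^{\varepsilon/2})\to1$ uniformly in $|u|\le(2-\varepsilon)\sqrt{2\log K}$.

*Proof.* We may take $u\ge0$. The variables $e^{ug_b-u^2/2}\mathbf 1\{g_b\le u+1\}$ have mean $\Phi(1)>1/2$. In case (a) they are bounded by $e^{u^2/2+u}=o(K)$, so their average has variance $o(1)$. This proves (a).

For (b), it remains to consider $u=x\sqrt{2\log K}$ with $1/2\le x\le2-\varepsilon$. The largest term of $Z(u)$ is $K^{x(2-x)+o_P(1)}$, and $x(2-x)\ge\varepsilon$. ∎

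We next study (3.1) restricted to a set $H$ of $N$ coordinates. Subgradients then refer to the restriction of $R$ to $\mathbb R^H$.

For a matrix $M$ of order $N+1$, let $M[h]$ denote the first $N$ coordinates of $M(h,1)$. Suppose that $M$ is symmetric and $\|M-I\|\le\eta\le1/4$ in operator norm. Let $\hat\Sigma$ be its upper left block of order $N$, and define
$$V_M(\theta)=\min_v\ \tfrac12(\theta-v,1)^\top M(\theta-v,1)+R(v).$$
Let $v_M$ be the minimizer, $h_M=\theta-v_M$ and $z_M=M[h_M]$. The minimizer is characterized by $z_M\in\partial R(v_M)$. For $M=I$ we have $z_I=h_I=\theta-\operatorname{prox}_R(\theta)$, and we put
$$\rho(\theta)=(1+\|h_I\|^2)^{1/2}.$$

**Lemma 7.2.**

(a) If $z'\in\partial R(v')$ and $\Delta=M[\theta-v']-z'$, then $\|v_M-v'\|\le2\|\Delta\|$ and $\|z_M-z'\|\le3\|\Delta\|$.

(b) We have $\|h_M-h_I\|\le2\eta\rho(\theta)$ and $\|z_M-h_I\|\le3\eta\rho(\theta)$. The function $\rho$ is 1-Lipschitz, and $\rho(\theta)^2\le1+\|\theta\|^2$.

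(c) The function $V_M$ is convex. Its gradient is $z_M$ and is $(1+\eta)$-Lipschitz.

*Proof.* We have $z_M-z'=\Delta-\hat\Sigma(v_M-v')$. Monotonicity of $\partial R$ gives $\langle z_M-z',v_M-v'\rangle\ge0$. Hence $(1-\eta)\|v_M-v'\|\le\|\Delta\|$, and (a) follows.

For (b), apply (a) to $(v_I,z_I)$, and note that $\theta\mapsto h_I$ is nonexpansive and vanishes at zero.

For (c), $V_M$ is an infimal convolution of convex functions. Using $v_M$ as a trial point gives
$$V_M(\theta+x)\le V_M(\theta)+\langle z_M,x\rangle+\tfrac{1+\eta}2\|x\|^2.$$
For a convex function this implies differentiability and the stated Lipschitz bound [13, Theorem 2.1.5]. ∎

We apply the lemma with $G=(X_H,w)$ and $M=G^\top G/n$. The singular values of an $n\times N'$ standard Gaussian matrix, $N'\le n$, lie within $\sqrt{N'}+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$ [5]. So if $N\le\bar s$, $\bar s\to\infty$ and $\bar s=o(n)$, the event
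$$\mathcal G=\{\|M-I\|\le\eta\},\qquad\eta=9\sqrt{\bar s/n},$$
has probability tending to one. On $\mathcal G$, the residual $r=G(h_M,1)$ satisfies
$$\|r\|/n=(1+O(\eta))\,\rho(\theta)/\sqrt n.\tag{7.1}$$

We also need a decomposition that holds for every $N$. For a fixed $h$, write $(h,1)=\rho_hf$ with $\|f\|=1$. Then
$$(M-I)(h,1)=\rho_h\Big(\frac{\|Gf\|^2}n-1\Big)f+\frac{\rho_h}n(I-ff^\top)G^\top Gf.\tag{7.2}$$
The first term has norm $O_P(\rho_h/\sqrt n)$. Given $Gf$, the second is centered Gaussian with covariance at most $(1+o_P(1))\rho_h^2I/n$.

**Lemma 7.3.** Assume [B1] and [B2]. Let $\theta\in\Theta$ have support $S$. Let $R$ be (3.2), with $0<\lambda\le\beta/2$, $\mu=\gamma\lambda$ and $\gamma=\log p/\log k$. Put $c(U)=\lambda|U|+\mu\kappa(U)$, and call $\xi$ *small* if $|\xi(U)|<c(U)$ for every patch.

(a) If $\xi$ is small, then $\operatorname{prox}_R(\theta+\xi)$ has the signs of $\theta$. If also $z\in\partial R(v)$ and $z=\xi$ outside $S$, then $\operatorname{supp}v\subset S$.

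(b) Let $g$ be centered Gaussian with covariance at most $\tau^2I$, where $\lambda\ge(1+\varepsilon)\tau t$. With high probability, $g$ and all vectors within $o(\lambda)$ of it in supremum norm are small.

*Proof.* (a) Let $z\in\partial R(v)$. If $U$ is a component of $\{b\in\Gamma_0:v_b>0\}$, the derivative of $R$ at $v$ in direction $-\mathbf 1_U$ is at most $-c(U)$. Hence $z(U)\ge c(U)$. Together with the mirror argument for negative values, this proves the second claim.

Now take $v=\operatorname{prox}_R(\theta+\xi)$ and $z=\theta+\xi-v$. For $U$ as above we would have $\xi(U)\ge z(U)\ge c(U)$. So, with the mirror argument, $v$ vanishes on $\Gamma_0$.

If $U$ is a component of $\{b\in\Gamma_1:v_b\le0\}$, the derivative in direction $\mathbf 1_U$ gives $z(U)\le2\lambda|U|-c(U)$. But $z(U)\ge\beta|U|+\xi(U)$, so $\xi(U)\le-c(U)$, which is excluded. The set $\Gamma_{-1}$ is treated in the same way.

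(b) By Lemma 4.2 and $\gamma=O(1)$, every patch has $c(U)\ge(1-o(1))\lambda|U|$. A patch that avoids the at most $2k$ endpoints of jumps has $c(U)\ge\lambda(|U|+\gamma)$. At most $(2ed)^j$ connected sets of size $j$ contain a given node.

Using $(j+\gamma)^2/j\ge j+2\gamma$, the probability that $|g(U)|>(1-\varepsilon/4)c(U)$ for some patch is eventually at most
$$2\,(2k+pk^{-2\gamma})\sum_{j\ge1}(2ed)^jk^{-(1+\varepsilon/2)j}.$$
This tends to zero. The margin $\varepsilon c(U)/4$ absorbs the perturbation. ∎

Under $P_T$, the likelihood ratio of $P_{T\cup\{b\}}$ is
$$\mathcal L_b=\exp\big(\beta\langle X_b,w\rangle-\beta^2\|X_b\|^2/2\big).$$

**Lemma 7.4.** Fix a set $A$ from Lemma 5.2 and a set-valued estimator $\hat S$. There are an admissible $T$ with $Q\setminus A\subset T\subset Q$, and a set $J\subset A\setminus T$ with $k/(2\log k)\le|J|\le k$, such that
$$E_T\Big[\mathbf 1\{\hat S=T\}\sum_{b\in J}\mathcal L_b\Big]\le2.\tag{7.3}$$

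*Proof.* Take a layer $J_i$ with at least $k/\log k$ nodes. Let $T_U$ be the set in Lemma 5.2(a). Then
$$\sum_{U\subset J_i}\ \sum_{b\in J_i\setminus U}P_{T_{U\cup\{b\}}}(\hat S=T_U)=\sum_{U'\subset J_i}\ \sum_{b\in U'}P_{T_{U'}}(\hat S=T_{U'}\setminus\{b\})\le2^{|J_i|},$$
because the events in the last inner sum are disjoint. At least half of the sets $U$ have $|U|\le|J_i|/2$. For one of them the inner sum on the left is at most 2. Take $T=T_U$ and $J=J_i\setminus U$. ∎

### 7.3. Proof of Theorem 5.1

The choice of $\lambda$ gives $\lambda\le\beta/2$ and $\lambda^2=(1+\varepsilon)t^2(1+s\lambda^2)/n$. Restrict the problem to $H=S=\operatorname{supp}\theta$, with $\bar s=s$. Write $\rho=\rho(\theta)$ and $\tau=\rho/\sqrt n$. Vectors on $S$ are extended by zero.

Since $h_I\in\partial R(\theta-h_I)$, $\theta$ has at most $k$ jumps and $\|D\|^2\le4d$,
$$\|h_I\|^2\le R(\theta)-R(\theta-h_I)\le\big(\lambda\sqrt s+2\mu\sqrt{dk}\big)\|h_I\|.$$
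Thus $\|h_I\|\le(1+o(1))\lambda\sqrt s$, and so $\lambda^2\ge(1+\varepsilon-o(1))\tau^2t^2$. Also $\eta\rho=9\tau\sqrt s=o(\lambda\sqrt s)$. By Lemma 7.2(b), $v_M$ satisfies the claimed error bound on $\mathcal G$.

Put $\xi=X^\top r/n-h_M$. We show that $\xi$ is small with high probability. Each patch lies inside or outside $S$, so we may treat the two parts separately. Outside $S$, given $G$, the vector $\xi$ is $N(0,\|r\|^2I/n^2)$. By (7.1), Lemma 7.3(b) applies with $\varepsilon/3$ in place of $\varepsilon$. On $S$,
$$\xi=(M-I)[h_I]+(\hat\Sigma-I)(h_M-h_I).$$
By (7.2) and the same lemma, it suffices to show that the last term is $o(\lambda)$ in supremum norm.

For $b\in S$, let $M^b$ be $M$ with row and column $b$ replaced by those of $I$. This matrix is independent of $X_b$, and $\|M^b-I\|\le\|M-I\|$. Put $h^b=h_{M^b}$ whenever $\|M^b-I\|\le\eta$. The $b$th coordinates of $h^b$ and $h_I$ equal those of the subgradients $z_{M^b}$ and $z_I$. Both are therefore bounded by $\lambda+2d\mu=O(\lambda)$.

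Let $x$ be a function of the columns of $G$ other than $X_b$. Then
$$(M-M^b)x=x_b(M-I)e_b+e_b\langle X_b,G(x-x_be_b)\rangle/n,$$
and the inner product is conditionally Gaussian. So on $\mathcal G$, apart from an event of probability at most $2p^{-2}$,
$$\|(M-M^b)x\|\le\eta|x_b|+3\|x\|\sqrt{\log p/n}.\tag{7.4}$$

Note that $\tau\sqrt{\log p}=O(\lambda)$. With $x=(h^b,1)$, (7.4) and Lemma 7.2(a) give $\|h_M-h^b\|=O(\lambda)$. With $x=(h^b-h_I,0)$, whose norm is at most $2\eta\rho$, (7.4) shows that the $b$th coordinate of $(\hat\Sigma-I)(h^b-h_I)$ is $O(\eta\lambda)$. A union bound over $b$ yields
$$\|(\hat\Sigma-I)(h_M-h_I)\|_\infty=O(\eta\lambda).$$

Hence $\xi$ is small, and $\operatorname{prox}_R(\theta+\xi)$ has the signs of $\theta$. Being supported on $S$, it equals the restricted proximal point of $(\theta+\xi)_S=v_M+z_M$, which is $v_M$. Therefore $X^\top r/n=\theta+\xi-v_M$ is a subgradient of the full penalty at $v_M$, and $v_M$ solves the full problem.

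All solutions have the same fitted values, so they share this subgradient. By Lemma 7.3(a) they are supported on $S$, and thus equal $v_M$. ∎

### 7.4. Proof of Theorem 5.3

(a) Suppose that $\pi(\hat\theta)\ge\delta>0$ along a subsequence. Apply Lemma 7.4 with $s'=s$ and $\hat S=\operatorname{supp}\hat\theta$. Put $u=\beta\|w\|$ and $g_b=\langle X_b,w\rangle/\|w\|$. Given $w$, the $g_b$ are independent standard normal variables. Since $n\le n_0$, chi-square tail bounds give
$$\max_{b\in J}\beta^2\big|\|X_b\|^2-\|w\|^2\big|=O_P\big(\beta^2\sqrt{n\log k}+\beta^2\log k\big)=o_P(1).$$
So $\sum_b\mathcal L_b=(1+o_P(1))Z(u)$. Moreover $u\le2t\sqrt{1-\varepsilon}+o_P(1)$ and $\log|J|\sim\log k$. By Lemma 7.1(b), the sum tends to infinity in probability. As $P_T(\hat S=T)\ge\delta$, this contradicts (7.3).

(b) We first record a least squares bound for $n'$ observations, where $k\log p=o(n')$. Differences of vectors with at most $k$ jumps lie in a union of at most $(dp)^{2k}$ subspaces of dimension at most $2k+1$. Extend each subspace by the noise coordinate. By the singular value bound and a union bound, with high probability the quadratic form of $M$ is within $\eta'=O(\sqrt{k\log p/n'})$ of the identity on all of them.

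For such a difference $h$, the inequality $\|Xh+w\|\le\|w\|$ implies $(1-\eta')\|h\|^2\le2\eta'\|h\|$. Hence least squares over any set of vectors with at most $k$ jumps that contains $\theta$ has squared error $O(k\log p/n')$.

By [B1] and [B3], $k\log p=o(n)$. Use $n_1=\lceil\sqrt{nk\log p}\rceil=o(n)$ observations to compute the least squares estimate $\check\theta$ over all vectors with at most $k$ jumps. With high probability $\|\check\theta-\theta\|=o(1)$. From the other $n_2$ observations form
$$\check\theta+X^\top(y-X\check\theta)/n_2=\theta+\xi,\qquad\xi=(M-I)[\theta-\check\theta].$$

Take $\lambda=\beta/2$ in Lemma 7.3, so that $\lambda^2\ge(1+\varepsilon)t^2/n$. Conditionally on $\check\theta$, (7.2) and that lemma show that $\operatorname{prox}_R(\theta+\xi)$ has the signs of $\theta$ with high probability. Finally, use the whole sample to compute least squares over the members of $\Theta$ with these signs. ∎

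### 7.5. Proof of Theorem 5.4

Suppose that $\pi(\hat\theta)\ge\delta>0$ along a subsequence. By Theorem 5.3(a), $n\ge(1-o(1))n_0$. Put
$$s'=\min(s,\ n/\log k).$$
Eventually $s'\ge\min(s,\beta^{-2})$, so Lemma 5.2 provides $Q$ and the sets $A$.

Restrict the problem to $H=Q$, with $\bar s=s'$, so that $\eta\to0$. The restricted solution is almost surely unique. Let $\hat S$ be its support. A full solution supported in $Q$ solves the restricted problem, so $P_T(\hat S=T)\ge\delta$ for every admissible $T\subset Q$.

Put $\rho=\rho(\beta\mathbf 1_Q)$ and $\tau=\rho/\sqrt n$, and fix $A$. Every vector $\theta$ used below equals $\beta$ on $Q\setminus A$ and has entries in $[0,\beta]$. Since $\beta^2|A|\to0$, Lemma 7.2(b) gives $\rho(\theta)=(1+o(1))\rho$.

From now on $T$ is admissible and $Q\setminus A\subset T\subset Q$. Error terms are uniform in $A$, $T$ and $b$, and constants may depend on $\delta$.

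**Step 1: conditioning on the true support.** Work under $P_T$, and let $\mathcal F$ be generated by $(X_T,w)$. Let $\tilde v$ solve the problem restricted to $T$, and put
$$\tilde r=y-X\tilde v,\qquad\tilde z=X_Q^\top\tilde r/n,\qquad\tilde\tau=\|\tilde r\|/n.$$
The quantities $\tilde v$, $\tilde r$ and $\tilde z_T$ are $\mathcal F$-measurable, and $\tilde r\ne0$ almost surely. For $b\in Q\setminus T$ we have $\tilde z_b=\tilde\tau g_b$, where $g_b=\langle X_b,\tilde r\rangle/\|\tilde r\|$. Given $\mathcal F$, the $g_b$ are independent standard normal variables.

The optimality condition shows that $\{\hat S=T\}=\{g\in C\}$, where
$$C=\{x:\ \operatorname{supp}\tilde v=T,\ (\tilde z_T,\tilde\tau x)\in\partial R(\tilde v)\}$$
is determined by $\mathcal F$. On this event $\tilde v=v_M$. By (7.1), there is an event $F\in\mathcal F$ on which $\tilde\tau=(1+o(1))\tau$, such that
$$P_T(F,\ g\in C)\ge\delta-o(1).\tag{7.5}$$

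**Step 2: the signal must exceed twice the noise threshold.** We claim that
$$\beta\ge(2-o(1))\,\tau t.\tag{7.6}$$
Otherwise $\beta\le(2-2\alpha)\tau t$ along a further subsequence, for some fixed $\alpha\in(0,1/2)$. Then
$$n\le4t^2\rho^2/\beta^2\le4t^2(\beta^{-2}+s),$$
so $n\beta^4\to0$ by [B3]. Take $T$ and $J$ from Lemma 7.4. Put $u=\beta\langle w,\tilde r\rangle/\|\tilde r\|$, which is $\mathcal F$-measurable.

To bound $u$, let $M^0$ be $M$ with its last row and column replaced by those of $I$. Then $h^0=h_{M^0}$ depends only on $X_Q$. On $\mathcal G$, Lemma 7.2(a) gives $\|h_M-h^0\|\le2\eta$. Thus on $\mathcal G\cap\{\hat S=T\}$,
$$\frac{\langle w,\tilde r\rangle}n=\frac{\|w\|^2}n+\frac{\langle w,X_Qh^0\rangle}n+O(\eta^2)=1+o(1)+O_P(\tau).$$
On this event $u=(1+o(1))\beta/\tau+O_P(\beta)$. It follows that
$$P_T\big(\hat S=T,\ |u|\le(2-\alpha)\sqrt{2\log|J|}\,\big)\ge\delta-o(1).\tag{7.7}$$

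Integrating over the part of $X_b$ orthogonal to $\tilde r$ gives
$$E_T[\mathcal L_b\mid\mathcal F,g]=(1+\beta^2)^{-(n-1)/2}\exp\Big(ug_b-\frac{\beta^2g_b^2}2+\frac{\beta^2\|w\|^2-u^2}{2(1+\beta^2)}\Big).$$
We have $n\beta^4\to0$, $\beta^2(\|w\|^2-n)=o_P(1)$ and $\beta^2\max_{b\in J}g_b^2=o_P(1)$. When $|u|\le2t$, the right side is therefore $\exp(ug_b-u^2/2+o_P(1))$, uniformly in $b\in J$.

The event $\{\hat S=T\}$ is determined by $\mathcal F$ and $g$. By (7.7) and Lemma 7.1(b), the left side of (7.3) tends to infinity. This contradiction proves (7.6).

**Step 3: an averaged potential.** Define
$$\bar V(\theta)=E[V_M(\theta)\mid\mathcal G],\qquad\bar z(\theta)=E[z_M(\theta)\mid\mathcal G].$$
By Lemma 7.2(c), $\bar V$ is convex with $(1+\eta)$-Lipschitz gradient $\bar z$.

For $G,G'\in\mathcal G$ we have $\|M-M'\|\le3\|G-G'\|_F/\sqrt n$. By Lemma 7.2(a) and (b), $z_M(\theta)$ is then an $O(\tau)$-Lipschitz function of $G$ on $\mathcal G$. Extend each coordinate to all matrices with the same Lipschitz constant. The Gaussian Poincaré inequality bounds the variance of the extension by the square of that constant. Hence $\operatorname{Var}(z_{M,b}(\theta)\mid\mathcal G)=O(\tau^2)$, and Chebyshev's inequality gives
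$$P\big(\mathcal G,\ z_{M,b}(\theta)\ge x\big)\ge\delta/4\quad\Longrightarrow\quad\bar z_b(\theta)\ge x-O(\tau).\tag{7.8}$$
The same holds for $-z_{M,b}$.

Choose a constant $B$ with $P(|N(0,1)|>B)\le\delta/8$. For $b\in Q\setminus T$, on the event $\mathcal G\cap F\cap\{g\in C,\ |g_b|\le B\}$ we have $z_{M,b}(\beta\mathbf 1_T)=\tilde\tau g_b=O(\tau)$. By (7.5) and (7.8),
$$\bar z_b(\beta\mathbf 1_T)=O(\tau)\qquad(b\in Q\setminus T).\tag{7.9}$$

**Step 4: the cost of one more neighbor.** Fix $\alpha\in(0,1/2)$ and put $\Lambda=(1-\alpha)\tau t$. Then $\tau=o(\Lambda)$, and eventually $\Lambda\le\beta/2$ by (7.6). We claim that every $J\subset A\setminus T$ with $|J|\ge k/\log^2k$ contains a node $b$ such that
$$\bar V(\beta\mathbf 1_{T\cup\{b\}})-\bar V(\beta\mathbf 1_T)\ge\beta\Lambda-\Lambda^2/2-o(\beta\Lambda).\tag{7.10}$$

Let $u=\Lambda/\tilde\tau$. On $F$ we eventually have $u\le(1-\alpha/2)\sqrt{2\log|J|}$. Shifting the Gaussian vector, and then using Lemma 7.1(a) and (7.5), we get
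$$\sum_{b\in J}P_T(F,\ g+ue_b\in C)=E_T\big[\mathbf 1_F\mathbf 1\{g\in C\}Z(u)\big]\ge(\delta-o(1))|J|/2,$$
where the sum defining $Z(u)$ runs over $J$. So for some $b\in J$, the event $\mathcal G\cap F\cap\{g+ue_b\in C,\ |g_b|\le B\}$ has probability at least $\delta/4$.

On that event, $z'=\tilde z+\Lambda e_b$ belongs to $\partial R(\tilde v)$. For $\theta'=\beta\mathbf 1_T+\Lambda e_b$,
$$M[\theta'-\tilde v]-z'=\Lambda(\hat\Sigma-I)e_b,$$
which has norm at most $\eta\Lambda$. Lemma 7.2(a) gives $z_{M,b}(\theta')\ge\Lambda-3\eta\Lambda-2B\tau$ there. By (7.8), $\bar z_b(\theta')\ge(1-o(1))\Lambda$.

The function $x\mapsto\bar z_b(\beta\mathbf 1_T+xe_b)$ is nondecreasing and $(1+\eta)$-Lipschitz. It is therefore at least $\min(x,\Lambda)-o(\Lambda)$ on $[0,\beta]$. Integration proves (7.10).

**Step 5: filling the holes and emptying them again.** Start from $Q\setminus A$ and fill the layers in order. While at least $k/\log^2k$ nodes of the current layer remain, add one that satisfies (7.10). Then add the rest of that layer at once. After the last layer, add the rest of $A$.

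By Lemma 5.2, all sets visited are admissible, and all but $o(|A|)$ nodes are added singly. By convexity and (7.9), adding a set $U$ at once lowers $\bar V$ by at most $O(\beta\tau|U|)$. Hence
$$\bar V(\beta\mathbf 1_Q)-\bar V(\beta\mathbf 1_{Q\setminus A})\ge|A|\big(\beta\Lambda-\Lambda^2/2-o(\beta\Lambda)\big).\tag{7.11}$$

Now return in one step. Since $\bar V$ is convex with $(1+\eta)$-Lipschitz gradient, [13, Theorem 2.1.5] gives
$$\bar V(x)-\bar V(x')\le\langle\bar z(x),x-x'\rangle-\frac{\|\bar z(x)-\bar z(x')\|^2}{2(1+\eta)}.$$
Let $\zeta$ and $\zeta_0$ be the averages over $A$ of the coordinates of $\bar z(\beta\mathbf 1_Q)$ and $\bar z(\beta\mathbf 1_{Q\setminus A})$. By (7.9), $\zeta_0=o(\Lambda)$. By Cauchy–Schwarz, the left side of (7.11) is at most $|A|\psi(\zeta)$, where
$$\psi(x)=\beta x-\frac{(x-\zeta_0)^2}{2(1+\eta)}.$$
We have $\psi(\Lambda)=\beta\Lambda-\Lambda^2/2+o(\beta\Lambda)$, and $\psi'\ge\beta/3$ on $(-\infty,\Lambda]$. So (7.11) forces $\zeta\ge(1-o(1))\Lambda$.

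**Step 6: conclusion.** This holds for every $A$, and these sets cover $(1-o(1))s'$ nodes. Thus $\|\bar z(\beta\mathbf 1_Q)\|^2\ge(1-o(1))s'\Lambda^2$. At $\theta=\beta\mathbf 1_Q$, Lemma 7.2(b) gives
$$\|\bar z-h_I\|\le3\eta\rho=27\tau\sqrt{s'}=o(\Lambda\sqrt{s'}).$$
Since $\alpha$ is arbitrary,
$$n\tau^2-1=\|h_I\|^2\ge(1-o(1))\,s't^2\tau^2.\tag{7.12}$$

If $s'=n/\log k$, then $s't^2=2n$, which contradicts (7.12). So eventually $s'=s$. Dividing (7.12) by $\tau^2$ and using (7.6),
$$n\ge\tau^{-2}+(1-o(1))st^2\ge(1-o(1))\big(4t^2/\beta^2+st^2\big)=(1-o(1))n_*.$$
This proves (a).

For (b), put $x=st^2/n\le1/(1+\varepsilon)$. Inequality (7.12) reads $\|h_I\|^2\ge(1-o(1))x(1+\|h_I\|^2)$, so
$$\|h_I\|^2\ge(1-o(1))\frac{x}{1-x}=(1-o(1))\frac{2s\log k}{n-2s\log k}.$$
With probability tending to one, $\mathcal G$ holds and $\hat\theta$ has support $Q$. Then $\theta-\hat\theta=h_M$, and $\|h_M-h_I\|\le2\eta\rho=o(\|h_I\|)$. This proves (b). ∎
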